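# How Many Neighbours Does Kernel Regression on the Infinite Past Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Linton and Sancetta (2009) state that their kernel estimator of the law of $X_t$ given $X_{t-1},X_{t-2},\dots$ is consistent for stationary ergodic series with a continuous conditional law, provided that the bandwidth $h$ tends to zero and the number of neighbours diverges. We show that this is false. For every discount factor and every $C\ge1$ we construct such a series in $[0,1]$, together with deterministic bandwidths, for which there are eventually at least $C\log(1/h)$ neighbours and yet the estimator is not consistent in probability. For Lipschitz kernels such as the triangular kernel, the order $\log(1/h)$ is exact: on stationary $[0,1]$-valued series with a continuous regression function, the estimator is consistent whenever its total kernel weight is of larger order.

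## 1 Introduction

Kernel regression is usually consistent when the bandwidth shrinks and the number of observations within one bandwidth grows. Results of this type were given by Devroye (1981) for independent data and by Robinson (1983) under strong mixing. Delattre and Gaïffas (2011) replaced mixing by a martingale assumption on the errors. They bounded the error at a fixed point of $\mathbb R^d$ in terms of the local number of observations. Hong and Linton (2016) treated infinitely many regressors under mixing or near epoch dependence. A separate literature assumes only stationarity and ergodicity, and estimates the law of the next observation from recurrences of quantized patterns (Ornstein, 1978, Algoet, 1992, Morvai et al., 1996).

Linton and Sancetta (2009), henceforth LS, sought to combine the two approaches. They applied a kernel to a geometrically discounted distance between pasts. Their Theorem 1 and its corollaries assert consistency under ergodicity, continuity of the conditional law, and divergence of the number of neighbours. They regard this last requirement, their Condition 3, as the exact condition for consistency.

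We show that it is not sufficient. A forecast is evaluated at the observed past, and an ergodic series can steer that past towards earlier occasions on which the noise happened to be large. In our example the series does so at a positive fraction of all dates. It can bias an average of $C\log(1/h)$ neighbours by an amount of order $C^{-1/2}$. The example applies to the uniform kernel of LS and to every other kernel supported on $[0,1]$ that is continuous and positive on $[0,1)$.

We also prove a matching bound. With a Lipschitz kernel, no stationary series in $[0,1]$ can produce this effect once the total kernel weight is of larger order than $\log(1/h)$. For the uniform kernel with a randomized bandwidth we obtain the same conclusion with an extra factor $\log\log(1/h)$.

The closest negative result known to us is that of Györfi et al. (1998). They make a partitioning estimator fail on an ergodic series by leaving the relevant cell empty, which Condition 3 rules out. Like them, we use an odometer. Lattimore (2023) shows that adaptively chosen covariates carry a dimension-dependent cost in linear regression, in a setting with no stationarity constraint. We also borrow the star-shaped configurations behind counterexamples on measures in metric spaces (Davies, 1971, Preiss, 1983). Here they act on the noise of the estimator, since continuity controls its smoothing bias.

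## 2 The Estimator

Let $(X_t)_{t\in\mathbb Z}$ take values in $[0,1]$ and write $U_t=(X_{t-1},X_{t-2},\dots)$. Fix $\lambda\in(0,1)$ and give $[0,1]^\infty$ the metric $d_\lambda(y,z)=\sum_{j\ge1}\lambda^j|y_j-z_j|$. We observe $X_{-n},\dots,X_{-1}$. For $1\le s<n$ put
$$D_{n,s}(y)=\sum_{j=1}^{n-s}\lambda^j|y_j-X_{-s-j}|,\qquad N_n(r;y)=\#\{s:D_{n,s}(y)\le r\}.$$
We omit $y$ when $y=U_0$.

A kernel is a Borel function $K:[0,\infty)\to[0,1]$ that vanishes on $(1,\infty)$. With $h=h_n$, the LS estimator of $E(g(X_0)\mid U_0)$ is
$$\mathbb P_ng=\frac1{W_n}\sum_{s=1}^{n-1}K(D_{n,s}/h)\,g(X_{-s}),\qquad W_n=\sum_{s=1}^{n-1}K(D_{n,s}/h),$$
where $0/0=0$. We write $\hat F_n(x)$ when $g$ is the indicator of $(-\infty,x]$, and $\hat\mu_n$ when $g(x)=x$. For the uniform kernel $K=1_{[0,1]}$ we have $W_n=N_n(h)$.

## 3 Main Results

We use strong forms of the three conditions of LS.

**Condition 1** $(X_t)$ is stationary and ergodic with values in $[0,1]$.

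**Condition 2** There is a set $\Omega$ with $\Pr(U_0\in\Omega)=1$ such that a version $F(x\mid y)$ of $\Pr(X_0\le x\mid U_0=y)$ is jointly continuous on $\mathbb R\times\Omega$.

**Condition 3** The bandwidths are deterministic, $h_n\to0$, and $N_n(h_n)\to\infty$ a.s. Moreover, $N_n(h_n;y)\to\infty$ a.s. for almost every $y$ under the law of $U_0$.

The last condition covers both readings of the LS condition, with the centre either observed or fixed in advance.

**Theorem 1** *For every $\lambda\in(0,1)$ there are $c,\theta\in(0,1)$ with the following property. For every $C\ge1$ there are a process satisfying Conditions 1 and 2, with $\Omega$ compact, and deterministic bandwidths $h_n\downarrow0$ such that:*

*(i) Almost surely, $N_n(\theta h_n)\ge C\log(1/h_n)$ for all large $n$. For almost every $y$ the same is true of $N_n(\theta h_n;y)$. In particular, Condition 3 holds.*

*(ii) For every kernel that is continuous and positive on $[0,1)$,*
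$$\limsup_{n\to\infty}\Pr\Big(\hat F_n(\tfrac14)\le F(\tfrac14\mid U_0)-\frac c{\sqrt C}\ \text{ and }\ \hat\mu_n\ge E(X_0\mid U_0)+\frac c{\sqrt C}\Big)\ge c.$$

**Remark 1** Since $\Omega$ is compact, composing $F$ with a measurable nearest point map gives a version on all of $[0,1]^\infty$ that is continuous at every point of $\Omega$, uniformly in $x$. The moment and bounded metric conditions of LS hold trivially. Hence their Theorem 1 and Corollaries 1 and 2 fail in both modes of convergence.

We now bound the size of this effect. From here on, $A$ denotes a constant that depends only on $\lambda$ and may change from line to line. For $h,\eta\in(0,1]$ put
$$k=\log(e/h),\qquad \Psi(\eta)=\{k+\log(e/\eta)\}\log(e/\eta).$$
For Borel $g:[0,1]\to[0,1]$ let $f(y)=E(g(X_0)\mid U_0=y)$ and $e_t=g(X_t)-f(U_t)$.

**Theorem 2** *Let $(X_t)$ be stationary with values in $[0,1]$. Let $K$ be a kernel with $K(0)=1$ and Lipschitz constant $\Lambda$ on $[0,\infty)$. For all $n\ge2$, $h\in(0,1]$ and $\delta,\alpha\in(0,1)$, with probability at least $1-\alpha$,*
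$$\Big|\sum_{s=1}^{n-1}K(D_{n,s}/h)\,e_{-s}\Big|\le\delta W_n+\frac A\delta\big\{\Psi(\delta/\Lambda)+\log(1/\alpha)\big\}.$$

**Corollary 1** *In the setting of Theorem 2, let $h_n\to0$ be deterministic, and let the restriction of $f$ to some set of probability one be continuous.*

*(i) If $W_n/\log(1/h_n)\to\infty$ in probability, then $\mathbb P_ng\to f(U_0)$ in probability.*

*(ii) If $W_n/\log(n/h_n)\to\infty$ a.s., then $\mathbb P_ng\to f(U_0)$ a.s.*

*Under Condition 2, $\sup_x|\hat F_n(x)-F(x\mid U_0)|\to0$ in the corresponding mode.*

**Remark 2** Let $K$ be as in Theorem 2 and positive on $[0,1)$. In Theorem 1 we have $W_n\ge N_n(\theta h_n)\min_{[0,\theta]}K$, and $\theta$ does not depend on $C$. So the hypothesis of Corollary 1(i) cannot be weakened to $W_n\ge C\log(1/h_n)$ for any constant $C$.

The size of the error in Theorem 1 is also nearly exact. Under this weaker hypothesis with $C>1$, take $\delta=C^{-1/2}$ and $\alpha=h_n$ in the proof of the corollary. The error is then at most $AC^{-1/2}\log(e\Lambda C)+o_P(1)$.

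**Corollary 2** *Let $(X_t)$, $f$ and $h_n$ be as in Corollary 1. Use the uniform kernel with bandwidth $\zeta h_n$, where $\zeta$ is uniform on $[1/2,1]$ and independent of the data. If*
$$\frac{N_n(h_n/2)}{\log(1/h_n)\log\log(1/h_n)}\to\infty\quad\text{in probability},$$
*then $\mathbb P_ng\to f(U_0)$ in probability.*

## 4 Discussion

### 4.1 Remarks on Condition 3

The proof in LS fixes a point $y$, applies a martingale law of large numbers to the visits near $y$, and finally substitutes $U_0$ for $y$. The exceptional event depends on $y$, and $U_0$ is a function of the same observations. The substitution is therefore not valid.

Our example exploits this as follows. During a short training period the series produces many groups of $N$ occasions with almost identical pasts. Later it returns only to groups whose responses were unusually large.

The main obstacle is that these returns must be frequent, so they tend to become each other's neighbours and dilute the bias. At scale $h$, however, the metric $d_\lambda$ has about $\log(1/h)$ effective coordinates. A ball of radius $h$ therefore holds $h^{-c}$ points that are pairwise more than $h$ apart, for some $c>0$. One group can serve all of them, which leaves time to try polynomially many groups in $1/h$. The best of these has an error of order $\{\log(1/h)/N\}^{1/2}$.

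### 4.2 Remarks on Parameter Selection

In their numerical work LS choose the bandwidth by fixing the number of neighbours. Letting that number diverge does not by itself give consistency. On the event used to prove Theorem 1(ii), the biased group consists exactly of the $\lceil C\log(1/h_n)\rceil$ nearest neighbours.

Theorem 2 gives a valid rule for a Lipschitz kernel. Take $h=2^{-i}$, where $i$ is the largest integer for which this bandwidth gives $W_n\ge i^2$. By Poincaré recurrence, $i\to\infty$ a.s. Apply Theorem 2 to every $i\ge1$, with $\alpha2^{-i}$ in place of $\alpha$. Inequality (6) below then gives consistency in probability whenever $(X_t)$ and $f$ are as in Corollary 1.

## 5 Concluding Remarks

For bounded real series and Lipschitz kernels positive on $[0,1)$, the critical total weight under ergodicity and continuity is $\log(1/h)$. Two limitations remain. The bandwidths in Theorem 1 are constructed together with the process, so the theorem does not say that every bandwidth sequence fails. Also, for the uniform kernel with a nonrandom bandwidth we have proved only the lower bound. That kernel may need more neighbours.

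## A Appendix: Proof of Main Results

### A.1 The Counterexample

We first fix constants that depend only on $\lambda$. Let $\kappa=\min(\lambda^{-1/2},5/4)$. Choose $\epsilon\in(0,1/10)$ such that
$$\kappa-3\epsilon>1,\qquad \theta:=\max(\lambda^{1/2},5/6)+3\epsilon<1.$$
Choose positive integers $p,b,a$ such that
$$\frac{2\lambda^p}{1-\lambda^p}\le\epsilon,\qquad b\ge100/\epsilon^2,\qquad a>b+p+1,\qquad \lambda^{a-b-p}\le2^{-9}.$$
Given $C\ge1$, put $\delta_0=\{64Ca\log(1/\lambda)\}^{-1/2}\le1/8$.

Let $V_{t,i}$, $t\in\mathbb Z$, $i\ge1$, be independent fair bits. For fixed $m$ write $\xi_t=(V_{t,1},\dots,V_{t,m})$. Call $(Y_t)$ a *rule of period $L$* if $Y_t$ is a function of $t\bmod L$ and $\xi_{t-2L},\dots,\xi_t$. A rule takes finitely many values. The next lemma produces the failure at one scale.

**Lemma 1** *Let $Y$ be a $[0,1]$-valued rule of period $L'$ whose value $Y_t$ determines $\xi_t$, and let $\eta>0$. There are $h<\eta$, a proper multiple $L$ of $L'$, and a rule $Z$ of period $L$ with values in $[0,\eta]$, whose value $Z_t$ shows whether $t\equiv-1\pmod L$, such that $Y+Z$ has the following properties. Let $N=\lceil C\log(1/h)\rceil$, and let $t$ be uniform on $\{0,\dots,L-1\}$ and independent of the bits.*

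*(a) With probability at least $1-\eta$, at least $N$ times $u\in(t-L,t)$ have pasts within $(\theta-\epsilon/2)h$ of the past at $t$. The same holds if the past at $t$ is replaced by an independent copy.*

*(b) Truncate distances to the data in $[t-L,t)$, as in Section 2. With probability at least $1/(3a)$ there are $N$ times $u\in(t-L,t)$ such that:*

- *their distances from the past at $t$ are at most $(\theta-\epsilon/2)h$ and differ from one another by at most $\eta h$;*
- *all other times in $(t-L,t)$ are at distance at least $(1+\epsilon)h$;*
- *at least $(1/2+\delta_0)N$ of them have $V_{u,1}=1$.*

**Proof.** Let $Q$ be a large integer. All asymptotics refer to $Q\to\infty$ with $Y,m,C$ fixed, and are uniform in everything else. Put
$$h=\lambda^{aQ},\quad M=4^Q,\quad S=M^4,\quad I=bQ,\quad t_q=I+pq\quad(1\le q\le Q),$$
$$\ell=\lfloor Q/(2m)\rfloor,\quad J=aQ+\ell,\quad H=2^{mJ},\quad G=2hS\lambda^{-t_Q}\le2^{1-Q}.$$
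Let $T$ be the multiple of $L'$ in $[2aQ,2aQ+L')$. Then $T-J>t_Q$.

The *history* at time $t$ is $(\xi_{t-1},\dots,\xi_{t-J})$. It has $H$ equally likely values. Its *colour* is the integer in $[0,2^Q)$ whose binary digits are its oldest $2\ell$ symbols.

*Step 1: blocks.* On $\mathbb R^I$ use the norm $\|v\|=\frac{8\kappa}{3I}\sum_{i=0}^{I-1}|v_i|$. There are $S+1$ *words* in $\{0,1\}^I$ such that
$$\big|\|v\|-2\kappa/3\big|\le\epsilon,\qquad \big|\|v-v'\|-\kappa\big|\le\epsilon\quad(v\ne v').\tag{1}$$
Indeed, draw all entries independently with mean $1/4$. By Hoeffding's inequality each requirement fails with probability at most $2e^{-I\epsilon^2/6}$, and $2(S+1)^2e^{-I\epsilon^2/6}<1$. Reserve one word $v^*$ and call the other $S$ words *regular*.

Cut time into blocks of length $T$ starting at the multiples of $T$. The *position* of $t$ is $t\bmod T$. Each block carries vectors $v_1,\dots,v_Q$, each a word or zero, and *signals* $\sigma_1,\dots,\sigma_Q\in\{0,\dots,S\}$. At position $i$ set $Z=3Gi+z_i$, where
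$$z_i=\frac{8\kappa h}{3I}\sum_{q=1}^Q\lambda^{i-t_q}v_{q,i}\quad(i<I),\qquad z_{t_q-1}=2h\lambda^{-t_Q}\sigma_q,$$
and $z_i=0$ elsewhere. At times $t\equiv-1\pmod L$ we replace $z_{T-1}=0$ by the marker $h^2$. Thus $0\le z_i\le G$ and $Z\le3GT\to0$.

*Step 2: distances.* Compare the pasts of $Y+Z$ at two times, possibly in different realizations. Let $\Delta$ be their distance, and let $\Delta_j$ be the contribution of the first $j$ lags. Let $\gamma$ be the smallest gap between values of $Y$. For large $Q$ we have $Z<\gamma/2$. At each lag the absolute difference in $Y+Z$ is then at least that in $Z$, and it is at least $\gamma/2$ if the symbols $\xi$ differ. This gives three lower bounds.

- (D1) If the positions differ, then $\Delta_1\ge2\lambda G\ge2h$.
- (D2) If the colours agree and the histories differ, then $\Delta_T\ge\gamma\lambda^{aQ-\ell}/2\ge2h$.
- (D3) If both positions are $t_q$ and the two blocks differ in one of $\sigma_1,\dots,\sigma_q$, then $\Delta_T\ge2h$.

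Now let both positions equal $i$. Let $\Delta^*$ be the contribution of the positions below $I$ in the two current blocks to the distance between the pasts of $Z$. Then $\Delta_T\ge\Delta^*$, and $\Delta^*=0$ if the blocks have the same vectors. For $i\ge I$,
$$\Delta^*=h\Big\|\sum_q\lambda^{i-t_q}(v_q-v'_q)\Big\|.$$
Let $r$ be the largest index with $v_r\ne v'_r$. Since every $\|v_q-v_q'\|\le2$, the choice of $p$ gives
$$\big|\Delta^*/(h\lambda^{i-t_r})-\|v_r-v'_r\|\big|\le\epsilon.\tag{2}$$
Finally:

- (D4) If the positions, the histories, and the signals already written in the two current blocks agree, then $\Delta^*\le\Delta_T\le\Delta\le\Delta^*+o(h)$.

To see this, note that $Y$ then agrees at the first $J-2L'$ lags, so it contributes at most $h\lambda^{\ell-2L'}/(1-\lambda)$. The vectors and signals of earlier blocks lie at lags above $aQ$ and contribute at most $Gh/(1-\lambda)$. The markers contribute at most $h^2/(1-\lambda)$.

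*Step 3: the rule.* An *epoch* consists of the hub blocks, the filler blocks and the ordinary blocks described below, in that order. Its length is $L$, and epochs start at the multiples of $L$.

For each $q$ and each choice of regular words $v_{q+1},\dots,v_Q$, fix a shift $\rho_q(v_{q+1},\dots,v_Q)$ modulo $M$. Given $\pi\in\{0,\dots,M^3-1\}$, a colour $\chi$ and $j\in\{0,\dots,2^Q-1\}$, define
$$\sigma_q=M\pi+\big[\{2^Q\chi+j+\rho_q(v_{q+1},\dots,v_Q)\}\bmod M\big]<S.\tag{3}$$
Together with $v_{q+1},\dots,v_Q$, this signal determines $\pi$, $\chi$ and $j$.

*Hub blocks of type $q$, $1\le q\le Q$.* A *key* is a tuple $(v_{q+1},\dots,v_Q;\sigma_1,\dots,\sigma_{q-1};\pi)$ with regular words and signals below $S$. There are $S^Q/M$ keys, and each receives $MH$ blocks. In these blocks $v_1=\dots=v_q=0$ and $\sigma_{q+1}=\dots=\sigma_Q=S$.

A *class* consists of the hub blocks of an epoch with the same type, key, and history at position $t_q$. In time order, its first $N$ blocks form group $0$, the next $N$ form group $1$, and so on up to group $2^Q-1$. A block in group $j$ takes $\sigma_q$ from (3), with $\chi$ the colour of that history. Any further blocks of the class take $\sigma_q=S$.

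The *response* of a hub block is the bit $V_{u,1}$ at its position $t_q$. A complete group is *good* if its mean response is at least $1/2+\delta_0$. For each class, let $j^*$ be the index of its first good group, or $0$ if there is none. The classes, the groups and $j^*$ do not depend on the shifts.

*Filler blocks of type $q$, $0\le q\le Q$.* Each of the $S^Q$ tuples $(v_{q+1},\dots,v_Q;\sigma_1,\dots,\sigma_q)$ with regular words and signals below $S$ receives $2^QH$ blocks. In these blocks $v_1=\dots=v_q=v^*$ and $\sigma_{q+1}=\dots=\sigma_Q=S$.

*Ordinary blocks.* There are $R=MS^QH$ of these. Each has regular words $v_1,\dots,v_Q$ and numbers $\pi_1,\dots,\pi_Q\in\{0,\dots,M^3-1\}$, which depend only on its index within the epoch. For $q=1,\dots,Q$ in turn, the block looks up the class of type $q$ with key $(v_{q+1},\dots,v_Q;\sigma_1,\dots,\sigma_{q-1};\pi_q)$ and with its own history at $t_q$. It takes $\sigma_q$ from (3), with $\pi=\pi_q$, the colour of that history, and $j=j^*$.

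The signal $\sigma_q$ is written at position $t_q-1$ and uses only symbols up to that time. Hence $Z$ is a rule of period $L$. The proportion of blocks that are not ordinary is at most $\{Q+(Q+1)2^Q\}/M=o(1)$.

*Step 4: the training succeeds.* Let $\mathcal E$ be the event that, in the epoch containing $t$:

- every class has $2^Q$ complete groups, at least one of them good;
- for each filler type and tuple, every history occurs at every position in at least $N$ of the corresponding blocks.

There are $e^{O(Q^2)}$ requirements. Histories at the same position of different blocks are independent, because $J\le T$. So the counts involved are binomial, with means at least $2^Q$ and at least twice the required number. Each falls short with probability at most $\exp(-2^Q/8)$.

Since $T-J>t_Q$, no response belongs to a history used to form the classes. Given those histories, the responses are therefore independent fair bits. We use the standard bound
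$$2^{-N}\binom Ni\ge\frac{e^{-4N(i/N-1/2)^2}}{N+1}$$
with $i=\lceil(1/2+\delta_0)N\rceil$. It shows that, for large $Q$, a complete group is good with probability at least
$$\frac{e^{-16N\delta_0^2}}{N+1}\ge\frac{e^{-Q/4-1}}{N+1}\ge2^{-Q/2}.$$
A class with $2^Q$ complete groups thus has no good group with probability at most $\exp(-2^{Q/2})$. Hence $\Pr(\mathcal E)\to1$.

*Step 5: ordinary blocks avoid each other.* Two ordinary blocks *collide at $q$* if they share $v_q,\dots,v_Q$, the signals $\sigma_1,\dots,\sigma_q$, and the history at $t_q$. Choose the shifts, and the words and numbers of the ordinary blocks, uniformly and independently of each other and of the bits.

Consider two blocks with different indices, in the same epoch or in consecutive epochs. Their histories at $t_q$ agree with probability $1/H$. Now condition on all the bits. The words $v_q,\dots,v_Q$ and the numbers $\pi_1,\dots,\pi_q$ agree with probability $S^{-(Q-q+1)}M^{-3q}$.

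Let $r<q$ be the largest index at which the words differ, with $r=0$ if there is none. A given value of $r$ has conditional probability at most $S^{-(q-1-r)}$. For each $i<r$ the two blocks use different entries of $\rho_i$. Given the bits, the words, the numbers and $\rho_1,\dots,\rho_{i-1}$, the residues modulo $M$ of their $i$th signals therefore agree with probability $1/M$. So the probability of a collision at $q$ is at most
$$\frac{M^{-3q}}{HS^{Q-q+1}}\sum_{r=0}^{q-1}S^{-(q-1-r)}M^{1-r}\le\frac{2M^2}{HS^{Q+1}}=\frac2{MR}.$$

Suppose $t$ is at position $t_q$ of an ordinary block. The times in $(t-L,t)$ with the same position meet every other block index exactly once. Hence the block of $t$ collides at $q$ with one of these blocks with probability at most $2/M$. Average over the index and over $q$, and fix shifts, words and numbers for which this average is still at most $2/M$.

*Step 6: proof of (a).* Suppose that $t$ lies in an ordinary block and that $\mathcal E$ holds. Then $(t-L,t)$ contains all the hub and filler blocks of the current epoch and meets no others. Consider the past at position $i$ of any ordinary block, in any realization.

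If $i=t_q$, its signal $\sigma_q$ has the form (3) for some $j$. Take group $j$ of the class with the same key and history. By (1) and (2), its $N$ blocks have a common value of $\Delta^*$, and
$$\Delta^*\le(2\kappa/3+2\epsilon)h\le(\theta-\epsilon)h.\tag{4}$$

Otherwise, let $q$ be the number of indices $r$ with $t_r<i$. Take $N$ fillers of type $q$ with the same $v_{q+1},\dots,v_Q$, the same $\sigma_1,\dots,\sigma_q$, and the same history at $i$. For these,
$$\Delta^*\le\lambda(\kappa+2\epsilon)h\le(\theta-\epsilon)h.$$

In both cases (D4) applies. Both $t$ and its independent copy lie in ordinary blocks with probability $1-o(1)$, so (a) follows.

*Step 7: proof of (b).* Suppose in addition that $t$ is at some position $t_q$ and that there is no collision as in Step 5. The whole event has probability $Q/T-o(1)\to1/(2a)$. Let $u\in(t-L,t)$ have truncated distance below $(1+\epsilon)h$, and write $v'_i,\sigma'_i$ for the contents of its block.

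By (D1), $u$ is at position $t_q$. Since $T$ divides $L$, at least $T$ lags of $u$ are observed, so the lower bounds on $\Delta_T$ apply. By (D3), $\sigma'_i=\sigma_i$ for $i\le q$. This excludes hubs and fillers of type below $q$, and hubs of type $q$ that belong to no group.

If $v'_i\ne v_i$ for some $i>q$, then (1) and (2) give $\Delta^*\ge\lambda^{-p}(1/2-\epsilon)h>2h$. So these words agree, which excludes hubs and fillers of type above $q$. If $v'_q$ is a word other than $v_q$, then $\Delta^*\ge(\kappa-2\epsilon)h>(1+\epsilon)h$. This excludes fillers of type $q$, and ordinary blocks with $v'_q\ne v_q$.

For the remaining blocks, (3) shows that $\pi$, $\chi$ and $j$ agree with those of $t$. By (D2) the histories agree too. An ordinary block would therefore be a collision. So $u$ belongs to the good group $j^*$ selected by the block of $t$. By (4) and (D4), the $N$ members of this group have the properties in (b). ∎

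**Proof of Theorem 1.** We construct
$$X_t=b_1V_{t,1}+Z^{(1)}_t+b_2V_{t,2}+Z^{(2)}_t+\cdots$$
term by term, with $b_1=1/2$ and $L_0=1$. Each later term is nonnegative and not identically zero. We require its maximum to be at most a quarter of the maximum of the preceding term, and at most a quarter of the smallest gap between values of the preceding partial sum. Every tail is then at most a third of the corresponding gap. Hence each partial sum, and $X_t$ itself, determines all the terms it contains.

Obtain $Z^{(m)}$, $h^{(m)}$ and $L_m$ by applying Lemma 1 to the sum of the terms before $Z^{(m)}$, with $L'=L_{m-1}$. Take $\eta\le2^{-m}\delta_0/8$ small enough to meet the above requirements and to make $h^{(m)}$ decreasing. Take also $b_{m+1}\le(h^{(m)})^2$. The terms after $Z^{(m)}$ then change any distance by $o(h^{(m)})$, and
$$0\le X_t-V_{t,1}/2\le\delta_0/8.\tag{5}$$

To make the process stationary, replace $t\bmod L_m$ by $(t+\Phi_m)\bmod L_m$. Here $\Phi_m$ is uniform modulo $L_m$, $\Phi_{m+1}\equiv\Phi_m\pmod{L_m}$, and $\Phi=(\Phi_m)$ is independent of the bits. The process is a factor of the product of an odometer and a Bernoulli shift. The first is ergodic and the second is mixing, so the product is ergodic. This is Condition 1.

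The map $(\Phi,(V_{t,\cdot})_{t<0})\mapsto U_0$ is continuous on a compact space. It is injective, because the values $X_t$ reveal the bits and the markers reveal $\Phi$. It is therefore a homeomorphism onto a compact set $\Omega$. Thus $X_0=\psi(U_0,V_{0,\cdot})$, where $\psi$ is continuous and injective in its second argument, and $V_{0,\cdot}$ is independent of $U_0$. The conditional law of $X_0$ is consequently atomless and weakly continuous on $\Omega$. This gives Condition 2.

Set $h_n=h^{(m)}$ for $L_m\le n<L_{m+1}$, and $h_n=h^{(1)}$ for $n<L_1$. Truncation only decreases distances. So (i) follows from Lemma 1(a), the Borel–Cantelli lemma and, for fixed $y$, Fubini's theorem.

For (ii), take $n=L_m$ and work on the event of Lemma 1(b). For large $m$ exactly $N$ observations have positive weight. Since $K$ is uniformly continuous and bounded away from zero on $[0,\theta]$, their normalized weights are uniformly $(1+o(1))/N$. By (5),
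$$\hat F_n(\tfrac14)\le\tfrac12-\delta_0+o(1),\qquad \hat\mu_n\ge\tfrac14+\tfrac{\delta_0}2-o(1).$$
On the other hand, $F(\frac14\mid U_0)=\frac12$ and $E(X_0\mid U_0)\le\frac14+\frac{\delta_0}8$. Take $c=\min\{1/(3a),\delta_0\sqrt C/4\}$, which depends only on $\lambda$. ∎

### A.2 The Upper Bound

In this section $(X_t)$ is any stationary sequence in $[0,1]$. Write $D_s=d_\lambda(U_0,U_{-s})$ and $\tilde N(r)=1+\#\{1\le s<n:D_s\le r\}$. Note that $0\le D_s-D_{n,s}\le\lambda^{n-s}/(1-\lambda)$. A set is *$r$-separated* if its points are pairwise more than $r$ apart. We write $B(z,r)$ for a closed ball.

**Lemma 2** *For $\eta\in(0,1]$, an $\eta h$-separated subset of a ball of radius $4h$ has at most $e^{A\Psi(\eta)}$ points.*

**Proof.** Let $d$ be the least positive integer with $\lambda^d/(1-\lambda)\le\eta h/2$. Then $d\le A\{k+\log(e/\eta)\}$. The map $y\mapsto(\lambda^jy_j)_{j\le d}$ sends the set to an $\eta h/2$-separated subset of an $\ell_1$ ball of radius $4h$ in $\mathbb R^d$. Comparing volumes gives at most $(1+16/\eta)^d$ points. ∎

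**Lemma 3** *For $\eta\in(0,1]$, with probability at least $1-\alpha$ we have $\tilde N(3h)\le\alpha^{-1}e^{A\Psi(\eta)}\tilde N(\eta h)$.*

**Proof.** Take a maximal $\eta h/2$-separated set of centres $z$ and its Voronoi partition. Let $m_z$ count the times $t\in(-2n,0]$ with $U_t\in B(z,4h)$. By Lemma 2, $\sum_zm_z\le2ne^{A\Psi(\eta)}$.

Let $\tilde N_t$ be $\tilde N$ shifted to time $t$. If $t$ is the $i$th visit to the cell of $z$ during $(-n,0]$, then $\tilde N_t(\eta h)\ge i$ and $\tilde N_t(3h)\le m_z$. So for $x>0$, at most $\sum_zm_z/x$ times in $(-n,0]$ satisfy $\tilde N_t(3h)>x\tilde N_t(\eta h)$. Take expectations and use stationarity. ∎

The next lemma combines an exponential supermartingale with the classical invariance of the first return map (Kakutani, 1943, Kac, 1947).

**Lemma 4** *Let $O$ be a Borel set, let $\varphi$ be a Borel function with $|\varphi|\le1$, and let $\delta\in(0,1)$. Let $\tau_1>\tau_2>\cdots$ be the negative times at which $U_t\in O$. For $r\ge1$ and $x>0$,*
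$$\Pr\Big(U_0\in O,\ \sum_{i\le r}\varphi(U_{\tau_i})e_{\tau_i}>\delta\sum_{i\le r}|\varphi(U_{\tau_i})|+\frac x\delta\Big)\le e^{-x}\Pr(U_0\in O).$$

**Proof.** By recurrence, $\tau_r$ is a.s. finite on $\{U_0\in O\}$. Since $e^w\le1+w+w^2$ for $|w|\le1$, the sequence
$$\mathcal M_j=\exp\sum_{t=0}^{j-1}1_O(U_t)\{\delta\varphi(U_t)e_t-\delta^2|\varphi(U_t)|\}$$
is a supermartingale for the filtration $\sigma(U_j)$. Let $\nu$ be the $r$th positive time at which $U_t\in O$. This is a stopping time. Split the event according to $\tau_r=-j$ and shift time by $j$. Its probability becomes
$$\sum_{j\ge1}\Pr(U_0\in O,\ \nu=j,\ \mathcal M_j>e^x).$$
Optional stopping, conditionally on $U_0$, bounds this sum by $e^{-x}\Pr(U_0\in O)$. ∎

**Proof of Theorem 2.** Put $w_s=K(D_s/h)$, $W=\sum_sw_s$ and $\Psi=\Psi(\delta/\Lambda)$. Note that $\Lambda\ge1$. We have
$$\sum_s|w_s-K(D_{n,s}/h)|\le\sum_{j\ge1}\min\Big\{1,\frac{\Lambda\lambda^j}{(1-\lambda)h}\Big\}\le A\Psi.$$
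It therefore suffices to treat the weights $w_s$.

Write $K=\sum_{j\ge0}K_j$, where $K_j=\min(K,2^{-j})-\min(K,2^{-j-1})$. Take a maximal $h/4$-separated set of centres $z$, and put $O_z=B(z,2h)$. By Lemma 2,
$$\sum_z\Pr(U_0\in O_z)\le e^{Ak}.$$
For each $z$ and $j$ take a maximal $\eta_jh$-separated subset $\mathcal N_{z,j}$ of $B(z,h/4)$, where $\eta_j=\delta2^{-j-2}/\Lambda$. It has at most $e^{A\Psi(\eta_j)}$ points.

Apply Lemma 4 for every $z$, $j$, $y\in\mathcal N_{z,j}$ and $r\ge1$, with
$$O=O_z,\qquad\varphi=\pm2^jK_j(d_\lambda(y,\cdot)/h),\qquad x=A\Psi(\eta_j)+2\log r+\log(1/\alpha).$$
For large enough $A$ the exceptional probabilities sum to at most $\alpha/2$. We work outside these events.

Let $z$ be a centre within $h/4$ of $U_0$, and choose $y_j\in\mathcal N_{z,j}$ within $\eta_jh$ of $U_0$. Put
$$w'_s=\sum_jK_j(d_\lambda(y_j,U_{-s})/h).$$
The $j$th terms of $w_s$ and $w'_s$ differ by at most $\delta2^{-j-2}$, and both vanish if $w_s\le2^{-j-2}$. Hence $|w_s-w'_s|\le2\delta w_s$.

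Both weights vanish unless $U_{-s}\in O_z$. Let $r$ be the number of such $s<n$. We may assume $r\ge1$. Multiply the inequalities for $(j,y_j,r)$ by $2^{-j}$ and add them. Since $\sum_j2^{-j}\Psi(\eta_j)\le A\Psi$, we obtain
$$\Big|\sum_sw_se_{-s}\Big|\le5\delta W+\frac A\delta\{\Psi+\log r+\log(1/\alpha)\}.$$

It remains to bound $r$. We have $r\le\tilde N(3h)$ and $\tilde N(h/(2\Lambda))\le1+2W$. By Lemma 3, outside a further event of probability $\alpha/2$,
$$\log r\le A\Psi+\log(1/\alpha)+\log(1+2W)\le A\Psi+\log(1/\alpha)+\delta^2W.$$
The last step uses $1+2W\le2\delta^{-2}(1+\delta^2W)$. This proves the theorem with $A\delta W_n$ in place of $\delta W_n$. Replacing $\delta$ by $\delta/A$ finishes the proof. ∎

**Proof of Corollary 1.** Let $\omega(r)$ be the supremum of $|f(y)-f(U_0)|$ over the points $y$ of the given set of probability one that lie within $r$ of $U_0$. Then $\omega(r)\to0$ a.s. as $r\to0$. All but $Ak$ of the indices with positive weight have $D_s\le2h$. Hence, when $W_n>0$,
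$$|\mathbb P_ng-f(U_0)|\le\frac1{W_n}\Big|\sum_sK(D_{n,s}/h)e_{-s}\Big|+\omega(2h)+\frac{Ak}{W_n}.\tag{6}$$
Apply Theorem 2 with $\delta$ fixed and arbitrarily small. Take $\alpha=h_n$ for (i). For (ii) take $\alpha=n^{-2}$ and use the Borel–Cantelli lemma.

Under Condition 2 this gives convergence of $\hat F_n(x)$ at every rational $x$. The limit is a continuous distribution function, so the convergence is uniform. In case (i), argue along almost surely convergent subsequences. ∎

**Proof of Corollary 2.** Put $h=h_n$, $\eta=k^{-2}$ and $\phi(r)=\log\tilde N(rh)$. The function $\phi$ is nondecreasing. For large $n$, the mean over $\zeta$ of $\phi(\zeta+\eta)-\phi(\zeta-\eta)$ is therefore at most $4\eta\{\phi(3)-\phi(1/4)\}$. By Lemma 3 this is $O_P(1/k)$. Thus
$$\tilde N((\zeta+\eta)h)/\tilde N((\zeta-\eta)h)\to1\quad\text{in probability}.$$

Let $K$ equal $1$ on $[0,1-\eta]$ and fall linearly to $0$ at $1$. Let $W_n$ be its total weight at bandwidth $\zeta h$. Then
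$$\tilde N((\zeta-\eta)h)-1\le W_n\le N_n(\zeta h)\le\tilde N((\zeta+\eta)h)+Ak.$$
So $W_n/N_n(\zeta h)\to1$ in probability, and the estimators based on $K$ and on the uniform kernel differ by $o_P(1)$. For fixed $\delta$ and $\Lambda=k^2$ we have $\Psi(\delta/\Lambda)=O(k\log k)=o_P(W_n)$. Apply Theorem 2 conditionally on $\zeta$, and then (6). ∎

## References

Algoet, P. (1992). Universal schemes for prediction, gambling and portfolio selection. *Annals of Probability* 20, 901–941.

Davies, R. O. (1971). Measures not approximable or not specifiable by means of balls. *Mathematika* 18, 157–160.

Delattre, S. and S. Gaïffas (2011). Nonparametric regression with martingale increment errors. *Stochastic Processes and their Applications* 121, 2899–2924.

Devroye, L. (1981). On the almost everywhere convergence of nonparametric regression function estimates. *Annals of Statistics* 9, 1310–1319.

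Györfi, L., G. Morvai and S. Yakowitz (1998). Limits to consistent on-line forecasting for ergodic time series. *IEEE Transactions on Information Theory* 44, 886–892.

Hong, S. Y. and O. Linton (2016). Asymptotic properties of a Nadaraya-Watson type estimator for regression functions of infinite order. arXiv:1604.06380.

Kac, M. (1947). On the notion of recurrence in discrete stochastic processes. *Bulletin of the American Mathematical Society* 53, 1002–1010.

Kakutani, S. (1943). Induced measure preserving transformations. *Proceedings of the Imperial Academy, Tokyo* 19, 635–641.

Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *Proceedings of Machine Learning Research* 195, 2095–2113.

Linton, O. and A. Sancetta (2009). Consistent estimation of a general nonparametric regression function in time series. *Journal of Econometrics* 152, 70–78.

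Morvai, G., S. Yakowitz and L. Györfi (1996). Nonparametric inference for ergodic, stationary time series. *Annals of Statistics* 24, 370–379.

Ornstein, D. S. (1978). Guessing the next output of a stationary process. *Israel Journal of Mathematics* 30, 292–296.

Preiss, D. (1983). Dimension of metrics and differentiation of measures. In *General Topology and its Relations to Modern Analysis and Algebra V*, 565–568. Berlin: Heldermann.

Robinson, P. M. (1983). Nonparametric estimators for time series. *Journal of Time Series Analysis* 4, 185–207.
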